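# Exact $\mathcal L_p$ Limits of Integer-Valued Feedback Control under Vanishing Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the best $\mathcal L_p$ performance, $1\le p<\infty$, of a feedback loop whose controller can only output integers, in the limit of vanishing disturbance. The plant is any unstable, minimal, single-input single-output linear system without poles on the unit circle. Its initial state has a density, and the controller may be nonlinear and randomized. We show that a stationary integer process with finite $p$th moment can be approximated by the control signals of stable loops if and only if it satisfies one entropy inequality for each factor of the unstable characteristic polynomial. This gives exact variational formulas for the error signal and, when no zero lies on the unit circle, for the plant output. The maximum-entropy bound on the error is exact when all unstable poles are transcendental, and strict when all are algebraic. For the unstable plant $x_{k+1}=ax_k+e_k$, the least mean square of the state is $1/12$ for every integer $a$, and at most $1/(2\pi\mathrm e)$ for every transcendental $a$.

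## 1. Introduction

Information theory yields limits on feedback that hold for every causal controller, such as the data-rate theorem (Nair and Evans, 2004) and Bode-type inequalities (Martins and Dahleh, 2008). Fang and Zhu (2020) turned such inequalities into bounds on $\mathcal L_p$ norms. In their loop, the controller output $z_k$ and a disturbance $d_k$ add up to the error signal $e_k$, which drives a linear plant with output $y_k$. For a stationary disturbance of entropy rate $h$, their bounds read
$$
\limsup_k\|e_k\|_p\ge \frac{M\mathrm e^{h}}{c_p},\qquad 
\limsup_k\|y_k\|_p\ge \frac{M'\mathrm e^{h}}{c_p},\qquad c_p=2\Gamma(1+\tfrac1p)(p\mathrm e)^{1/p}. \tag{1}
$$
Here $M$ is the product of the moduli of the unstable poles. The constant $M'$ is the corresponding product for the nonminimum-phase zeros, times the modulus of the first nonzero Markov parameter.

Both bounds vanish with the disturbance. An actuator of finite resolution, however, cannot hold an unstable plant at rest. We therefore ask what replaces (1) when $z_k$ must be an integer and the disturbance is small, and whether entropy is then the only obstruction.

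Quantized feedback has been studied at least since Delchamps (1990), and Kostina and Hassibi (2019) bound the quadratic cost attainable at a given information rate. The work closest to our question concerns expansions in non-integer bases. Frougny and Steiner (2008) computed average minimal weights in particular Pisot bases, and Dettmann (2025) studied the minimal mean digit in general bases. The size of random sums of digits is the subject of the dimension theory of Bernoulli convolutions (Garsia, 1963; Hochman, 2014; Breuillard and Varjú, 2019; Varjú, 2019b). That theory now covers self-similar measures on the line (OpenAI, 2026; Kittle and Kogler, 2026) and classes of diagonal systems (Rapaport and Ren, 2024; Rapaport, 2026). A dimension formula does not itself give a controller, since a measure of full dimension may be carried by a null set of initial states.

In this paper, we characterize the possible statistics of the control signal in the small-disturbance limit (Theorem 4). Poles on the unit circle are excluded, but complex and repeated poles are allowed, and only the output is measured. The exact $\mathcal L_p$ limits follow (Theorem 8), together with a criterion for the maximum-entropy bound to be exact (Corollary 9). For transcendental unstable poles, both expressions in (1) reappear with $h=0$, up to explicit error terms (Theorem 10).

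Section 2 collects notation and standard facts. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

Logarithms are natural. We write $H$ for Shannon entropy, $h$ for differential entropy, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ with $1\le p<\infty$. The Wasserstein distance of order $p$ for the $\ell_p$ metric is $W_p$.

Let $\chi$ be a monic real polynomial of degree $n\ge1$ whose roots lie outside the closed unit disc. A *factor* is a monic real divisor $\psi$ of $\chi$, possibly $1$ or $\chi$. Put $M(\psi)=|\psi(0)|$ and $M=M(\chi)$. We identify $\mathbb R[t]/(\chi)$ with $\mathbb R^n$ through the basis $1,\dots,t^{n-1}$, and write $T$ for multiplication by $t$. Then $|\det T|=M$, and we fix a norm with $|Tv|\ge\gamma|v|$, where $\gamma>1$.

A word $w=(w_0,\dots,w_{N-1})$ is identified with the polynomial $\sum_jw_jt^{N-1-j}$, and $[w]\in\mathbb R^n$ is its residue modulo $\chi$. The residues of the integer words of length $n$ form $\mathbb Z^n$. A *cell* is an integer translate of $[0,1)^n$.

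**Definition 1.** For a stationary integer process $Z$ with $\mathbb E|Z_0|<\infty$, put
$$
\bar H_Z(\psi)=\lim_{N\to\infty}\frac1N H(Z_{0,\dots,N-1}\bmod\psi).
$$
The process is *admissible* if $\bar H_Z(\psi)\ge\log M(\psi)$ for every factor $\psi$.

This is a version of Garsia's entropy. By subadditivity, the limit is also the infimum over $N$. If $\psi$ has a transcendental root, distinct integer words of equal length have distinct residues, so $\bar H_Z(\psi)$ is the entropy rate of $Z$.

For fixed $N$, the entropy in Definition 1 is continuous under weak convergence with bounded first moments. Indeed, replacing the letters of modulus above $K$ by zero changes it by an amount that tends to zero uniformly as $K\to\infty$. Such limits therefore preserve admissibility.

The next lemma consists of two cases of Gibbs' inequality.

**Lemma 2.** (a) We have $h(X)\le\log(c_p\|X\|_p)$, with equality for densities proportional to $\mathrm e^{-\beta|x|^p}$.

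(b) Let $\mu(j)\propto \mathrm e^{-\beta|j|^p}$ on $\mathbb Z$, with $\beta>0$ chosen so that $H(\mu)=\log M$. Let $\mathcal E_p(M)$ be its $\mathcal L_p$ norm. An integer random variable with $H(X)\ge\log M$ has $\|X\|_p\ge\mathcal E_p(M)$, with equality only if its law is $\mu$.

For an integrable random vector $Y$, let $\mathsf H(Y)$ be the entropy of the cell containing $Y$.

**Lemma 3.** The following errors depend only on the dimension, the fixed linear maps, and the stated moment bounds.

(a) $\mathsf H(Y)$ changes by $O(1)$ under a translation, a fixed invertible linear map, or the addition of a vector with bounded mean norm or bounded Shannon entropy.

(b) For independent $Y,R,R'$, we have $\mathsf H(Y+R)\ge\mathsf H(Y)-O(1)$ and
$$
\mathsf H(Y+R+R')+\mathsf H(Y)\le\mathsf H(Y+R)+\mathsf H(Y+R')+O(1).
$$

(c) If $j\ge0$, $\mathbb E|T^{-j}Y|=O(1)$, and $\mathcal G$ determines $Y'$, then
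$$
\mathsf H(Y+T^jY')\ge\mathsf H(Y')+\mathsf H(Y\mid\mathcal G)-O(1).
$$

*Proof.* Part (a) follows from the chain rule, since an integer vector of bounded mean norm has bounded entropy. If $U$ is independent and uniform on a cell, then $h(Y+U)$ is the average of $\mathsf H(Y+x)$ over $x$ in a cell. So (b) follows from the same inequalities for differential entropy (Kaimanovich and Vershik, 1983; Madiman, 2008). In (c), the cell of the sum determines that of $Y'$ up to bounded entropy. Apply the chain rule and then condition on $\mathcal G$. ∎

We also use Liouville's inequality. Let $\xi$ be algebraic of degree at most $D$, and let $\mathsf M(\xi)$ be the Mahler measure of its minimal polynomial over $\mathbb Z$. If $Q\in\mathbb Z[x]$ has degree below $D'$ and $Q(\xi)\ne0$, then
$$
|Q(\xi)|\ge\|Q\|_1^{-D}\,\mathsf M(\xi)^{-D'}, \tag{2}
$$
where $\|Q\|_1$ is the sum of the moduli of the coefficients.

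## 3. Exact $\mathcal L_p$ Limits in Integer-Valued Feedback Systems

Consider the loop
$$
x_{k+1}=Ax_k+Be_k,\qquad y_k=Cx_k,\qquad e_k=z_k+d_k,\qquad z_k\in\mathbb Z .
$$
The plant is minimal, with scalar input and output. It has at least one unstable pole and no pole on the unit circle. The control $z_k$ is a function of $y_{0,\dots,k}$ and of independent randomization.

Put $q=\max\{p,2\}$. The state $x_0$ has a density and a finite $q$th moment. The disturbance is any process independent of $x_0$ whose *size* $\sup_k\|d_k\|_q$ is finite, and it may be zero. The loop is *stable* if $\sup_k\mathbb E|x_k|^2<\infty$. In that case $\sup_k\|z_k\|_2<\infty$ as well.

Let $\chi$ be the characteristic polynomial of the unstable part of $A$. By controllability, the unstable part of the state can be written as $u_k\in\mathbb R[t]/(\chi)$, with
$$
u_{k+N}=T^Nu_k+[z_{k,\dots,k+N-1}]+[d_{k,\dots,k+N-1}]. \tag{3}
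$$
A *limit process* of a stable loop is a subsequential weak limit of $(z_{k+j})_{j\in\mathbb Z}$, where $k$ is uniform on $\{0,\dots,J-1\}$ and $J\to\infty$. Here $z$ is extended by zero to negative times. Limit processes exist by tightness and are stationary.

**Theorem 4.** (i) Every limit process of a stable loop is admissible.

(ii) Let $Z$ be admissible with $\|Z_0\|_p<\infty$, and let $r\ge1$ and $\delta>0$. There are an integer-valued controller and an $\varepsilon>0$ such that, for every disturbance of size at most $\varepsilon$, the loop is stable and
$$
\limsup_{k\to\infty}W_p\big(\operatorname{law}(z_{k,\dots,k+r-1}),\operatorname{law}(Z_{0,\dots,r-1})\big)\le\delta .
$$

*Proof of (i).* Reduce (3) modulo a factor $\psi\ne1$, and let $R_J$ be the residue of $z_{0,\dots,J-1}$. Fix a small $\eta>0$. Let $F$ be the set of values that $R_J$ takes with probability at least $M(\psi)^{-J}\mathrm e^{\eta J}$.

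If $R_J\in F$ and $|u_J|\le J$, then (3) places $u_0\bmod\psi$ in a set that depends only on $d$ and has volume $O(J^n\mathrm e^{-\eta J})$. Stability, independence and absolute continuity give $\mathbb P(R_J\in F)\to0$. Since $\eta$ is arbitrary, $H(R_J)\ge J\log M(\psi)-o(J)$.

Cut the word into blocks of length $N$, and average over the $N$ possible offsets. This gives
$$
H(R_J)\le\frac1N\sum_{k<J}H(z_{k,\dots,k+N-1}\bmod\psi)+O(N).
$$
By concavity and continuity of entropy, every limit process satisfies $H(Z_{0,\dots,N-1}\bmod\psi)\ge N\log M(\psi)$. ∎

Part (ii) is proved in the next two subsections.

### 3.1 From Residues to Cells

Admissibility counts distinct residues, however close they are, whereas a controller needs residues that are spread out. The next proposition links the two. Its proof adapts known methods to complex and repeated poles. Step 1 follows the arithmetic argument of Varjú (2019b) and Breuillard and Varjú (2019). Steps 2 and 3 combine the two-point decompositions of Varjú (2019a) with the variance summation method described by Kittle and Kogler (2026).

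**Proposition 5.** Suppose that $T$ is a polynomial in $L=T^b$. Let $W_0,W_1,\dots$ be i.i.d. integer words of length $b$ with letters bounded by $K$, and let $S_N=\sum_{i<N}t^{bi}W_i$. Put
$$
\bar H(\psi)=\lim_N\frac{H(S_N\bmod\psi)}N,\qquad 
\kappa(\psi)=\lim_N\frac{\mathsf H(S_N\bmod\psi)}N .
$$
Then $\kappa(\chi)\ge\min_\psi\{\bar H(\psi)+b\log M(\chi/\psi)\}$.

*Proof.* Regard $S_N$ as a residue modulo $\chi$, and put $f(N)=\mathsf H(S_N)$. Lemma 3(c) gives $f(N+m)\ge f(N)+f(m)-O(1)$, so $\kappa=\kappa(\chi)$ exists. Write $\bar H=\bar H(\chi)$.

There is nothing to prove if $\kappa\ge\bar H$, so let $4\eta=\bar H-\kappa>0$. By induction on the degree, it suffices to find a factor $\pi$, irreducible over $\mathbb R$, with
$$
\kappa\ge\kappa(\chi/\pi)+b\log M(\pi). \tag{4}
$$

**Step 1: resolving the residues.** We claim that
$$
\mathsf H(L^{\ell N}S_N)\ge(\bar H-\eta)N \tag{5}
$$
holds either with a constant integer $\ell$ for infinitely many $N$, or with $\ell=\lceil C_0\log N\rceil$ for some $C_0$ and all large $N$.

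Let $\mathcal P_D$ be the set of integer polynomials of degree below $D$ with coefficients bounded by $2K$. Suppose first that all roots of $\chi$ are algebraic. Applying (2) to a polynomial and its derivatives at these roots shows that nonzero residues of members of $\mathcal P_{bN}$ have norm at least $\mathrm e^{-O(N)}$. A constant $\ell$ then puts distinct residues in distinct cells, which gives (5).

Now let $\lambda$ be a transcendental root, and put $\zeta=1/\lambda$. Then $\bar H=H(W_0)$. If two words give the same cell of $L^sS_N$, their reversed difference $Q\in\mathcal P_{bN}$ satisfies
$$
|Q(\zeta)|=O(\gamma^{-s}). \tag{6}
$$
Fix a disc centred at $0$ with radius strictly between $|\zeta|$ and $1$. By Jensen's formula, a nonzero $Q\in\mathcal P_D$ has at most $k_0$ nonzero roots in it, counted with multiplicity, where $k_0$ does not depend on $D$. Dividing out the roots and applying Harnack's inequality gives
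$$
|Q(\zeta)|\ge c|\zeta|^D\min\{1,\operatorname{dist}(\zeta,Q^{-1}(0))\}^{k_0}.
$$

Take $C_0$ large, and suppose that the second alternative fails for arbitrarily large $N$. Put $D=bN$. Some cell then contains more than $\mathrm e^{\eta N}$ words, so more than $\mathrm e^{\eta N}$ polynomials in $\mathcal P_D$ satisfy (6) with $s=\lceil C_0\log N\rceil N$. A nonzero one has a root $\xi$ with
$$
|\zeta-\xi|=\mathrm e^{-R},\qquad 8(k_0+2)D\log D\le R<\infty .
$$
Finiteness of $R$ uses the transcendence of $\zeta$. Since $\deg\xi\le D$ and $\mathsf M(\xi)\le2KD$, inequality (2) forces all these polynomials to vanish at $\xi$.

We next bound $\mathsf M=\mathsf M(\xi)$. The polynomials lie in a lattice with basis $x^j\Psi$, where $\Psi$ is the minimal polynomial of $\xi$. Each Gram–Schmidt vector is $\Psi$ times a monic polynomial, so its Euclidean length is at least $\mathsf M$. Summing one coordinate at a time, the lattice sum of $\exp(-|v|_2^2/\mathsf M)$ is at most $(1+\sqrt{\pi/\mathsf M})^D$. Hence
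$$
\mathrm e^{\eta N}\le \mathrm e^{4K^2D/\mathsf M}\big(1+\sqrt{\pi/\mathsf M}\big)^D,
$$
and $\mathsf M$ is bounded independently of $N$.

Let $N'=\lfloor cR\rfloor$ with $c>0$ small, and let $0\ne Q\in\mathcal P_{bN'}$. The first nonzero Taylor coefficient of $Q$ at $\xi$ has order $j\le k_0$. By (2), its modulus is at least
$$
(2KR^{k_0+1})^{-D}\,\mathsf M^{-bN'}\ge \mathrm e^{-R/2}.
$$
The Taylor remainder at $\zeta$ is $O(\mathrm e^{-(j+1)R})$, so $|Q(\zeta)|\ge \mathrm e^{-(k_0+1)R}$. By (6), a constant $\ell$ separates all words of $N'$ blocks. Thus the first alternative holds.

**Step 2: extracting fair signs.** Let $Y=S_N$ have mass function $\nu$, and put $P_s(y)=\mathbb P(|L^s(Y-y)|\le1)$. This is nonincreasing in $s$. For fixed $j$,
$$
\mathsf H(L^sY)=-\mathbb E\log P_s(Y)+O(1),\qquad 
\mathbb E\frac{P_{s-j}(Y)}{P_s(Y)}=O(1). \tag{7}
$$
To see this, tile space by cubes of diameter at most one. Both probabilities lie between the mass of the cube containing $L^sy$ and the total mass of boundedly many neighbouring cubes. The ratio of these two masses has bounded expectation.

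Give each ordered pair with $|L^s(y-y')|\le1<|L^{s+1}(y-y')|$ the weight
$$
\frac{\nu(y)\nu(y')}{\max\{P_s(y),P_s(y')\}} .
$$
The weights are symmetric, and their sum over $y'$ is at most $\nu(y)$. Let $q_s$ be their total. Then $L^sY$ can be generated as $X\pm V$, with a fair sign independent of $(X,V)$. With probability $q_s$ we have $(2\|L\|)^{-1}\le|V|\le\frac12$, and otherwise $V=0$.

Choose $j$ with $\gamma^j\ge2$. The denominator above is at most $P_{s-j}(y)$, so $q_s\ge\mathbb E[(P_s-P_{s+1})/P_{s-j}]$, all terms being evaluated at $Y$. The inequality $\log(1+x)\le\sqrt x$, Cauchy–Schwarz and (7) give
$$
\mathbb E\log(P_s/P_{s+1})=O(\sqrt{q_s}). \tag{8}
$$

For a small fixed $\theta>0$ and large $N$, Lemma 3(a) gives $\mathsf H(L^{\lceil\theta N\rceil}S_N)\le(\kappa+\eta)N$. If (5) holds, summing (8) over $\theta N\le s<\ell N$ yields $\sum\sqrt{q_s}\ge cN$. Hence $\sum q_s\ge c^2N/\ell$, and some congruence class of $s$ modulo $N$ has $\sum q_s\ge c^2/\ell$.

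For $s$ in this class, the index intervals $[s,s+N)$ are disjoint and lie in $[\theta N,(\ell+1)N)$. The words $W_i$ indexed by one such interval contribute a copy of $L^sS_N$.

Now choose pairs $(N_i,\ell_i)$ satisfying (5), with $\theta N_{i+1}\ge(\ell_i+1)N_i$ and $\sum1/\ell_i=\infty$. This is immediate in the first alternative. In the second, the least allowed $N_{i+1}$ gives $\ell_i=O(\log N_i)=O(i\log i)$, which suffices. We obtain disjoint index intervals whose probabilities of having $V\ne0$ sum to infinity.

**Step 3: a large Gaussian that adds little entropy.** Let $\omega$ be an independent standard normal variable, and put $\Delta_m(v)=\mathsf H(S_m+\omega v)-f(m)$.

Fix $m$ and let $J=\lfloor\gamma^m\rfloor$. By compactness, there is a $v$ with $|v|\ge(2\|L\|)^{-1}$ for which the probabilities of $\{V\neq0,\ |V-v|\le1/J\}$ also sum to infinity. By the Borel–Cantelli lemma, with probability tending to one as $N\to\infty$, this event occurs for at least $J$ intervals inside $[m,N)$.

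Let $\mathcal G$ record all the variables used to generate the contribution of $[m,N)$, except the signs of the first $J$ such intervals. Let $\Sigma$ be the sum of these $J$ terms $\pm V$. If there are fewer than $J$, record everything and put $\Sigma=0$.

Since $|L^{-m}\Sigma|\le1$, we have $S_N=S_m+\Sigma+L^mY'$, where $Y'$ is determined by $\mathcal G$ and is within distance one of a copy of $S_{N-m}$. Lemma 3 gives
$$
f(N)\ge f(N-m)+\mathsf H(S_m+\Sigma\mid\mathcal G)-O(1).
$$
By the $L^1$ Berry–Esseen theorem, a sum of $J$ fair signs can be coupled with $\sqrt J\omega$ at bounded mean distance. Letting $N\to\infty$, we obtain
$$
\kappa m\ge f(m)+\Delta_m(\sqrt Jv)-O(1),
$$
uniformly in $m$. So there are vectors $v_m$ with $|v_m|\ge \mathrm e^{cm}$ for large $m$ and $\Delta_m(v_m)=o(m)$.

**Step 4: an invariant subspace.** Call a sequence of vectors *negligible* if $\Delta_m(v_m)=o(m)$, passing to subsequences when needed. By Lemma 3(b), a centred Gaussian with covariance at most a constant times $vv^{\mathsf T}+v'v'^{\mathsf T}$ raises $\mathsf H(S_m)$ by $O(1+|\Delta_m(v)|+|\Delta_m(v')|)$. Negligible sequences are therefore closed under linear combinations with bounded coefficients. Bounded sequences are negligible.

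Shifting the indices of the $W_i$ and using Lemma 3(a) gives $\Delta_m(Lv)=\Delta_m(v)+O(1)$. So any fixed polynomial in $L$, and hence in $T$, preserves negligibility.

Write $\chi=\pi_1\pi_2\cdots$ as a product of irreducible real factors. Put $v^{(0)}=v_m$ and $v^{(i)}=\pi_i(T)v^{(i-1)}$. The last of these vectors is zero, so for some $i$,
$$
|v^{(i-1)}|\ge \mathrm e^{cm/n}\max\{1,|v^{(i)}|\}.
$$
Fix $i$ along a subsequence and put $\pi=\pi_i$. Dividing $v^{(i-1)}$ by this maximum gives a vector at bounded distance from $E=\ker\pi(T)$. Thus $E$ contains an exponentially large negligible sequence $v'_m$.

The space $E$ is a line, or a plane without real eigenvectors. So $v'_m$ and $Tv'_m$ span it, uniformly after normalization. Let $\Omega$ be a standard Gaussian on $E$, and let $j=\lfloor\alpha m\rfloor$ with $\alpha>0$ small. The covariance comparison above and Lemma 3(c) give
$$
f(m)+o(m)\ge\mathsf H(S_m+L^j\Omega)\ge f(m-j)+\mathsf H(S_j+L^j\Omega)-O(1).
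$$
Finally, $E$ is the kernel of reduction modulo $\chi/\pi$, and $|\det(L|_E)|=M(\pi)^b$. The chain rule, followed by conditioning on $S_j$, gives
$$
\mathsf H(S_j+L^j\Omega)\ge\mathsf H\big(S_j\bmod(\chi/\pi)\big)+jb\log M(\pi)-O(1).
$$
Dividing by $j$ and letting $m\to\infty$ proves (4). ∎

The hypothesis on $b$ holds for every large prime. For such $b$, distinct roots of $\chi$ have distinct $b$th powers. The minimal polynomial of $T^b$ then has degree $n$, so $\mathbb R[T^b]=\mathbb R[T]$.

The next lemma shows that concatenating independent blocks loses little entropy.

**Lemma 6.** For $b\ge2$, we have $\bar H(\psi)\ge H(W_0\bmod\psi)-O(\log b)$, with a constant depending only on $K$ and $\psi$.

*Proof.* This is clear if $\psi=1$ or $\psi$ has a transcendental root. Otherwise, by Gauss's lemma, the integer polynomials divisible by $\psi$ are the multiples in $\mathbb Z[t]$ of a single polynomial $\Psi$, and $\Psi(0)\ne0$. Let $D=\deg\Psi$.

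Two words of $N$ blocks with the same residue differ by $V=\Psi Q$, where $Q=\sum Q_it^i$. The integer vectors $\sigma_i=(Q_{i-D},\dots,Q_{i-1})$ satisfy
$$
\sigma_{i+1}=F\sigma_i+O(K),\qquad \sigma_0=\sigma_{bN}=0,
$$
for a fixed invertible matrix $F$. Solving forwards and backwards bounds their components in the contracting and expanding subspaces of $F$. In the remaining spectral subspace, $\sigma_{i+b}-F^b\sigma_i=O(Kb^D)$. So $(\sigma_{jb})_{j\le N}$ has at most $b^{O(N)}$ possible values.

The vector $\sigma_i$ determines $\sum_{l<i}V_lt^l$ modulo $\Psi$. Hence a given total residue is compatible with at most $b^{O(N)}$ sequences of block residues. These sequences have entropy $NH(W_0\bmod\psi)$, which proves the lemma. ∎

### 3.2 From Cells to Controllers

Proposition 5 provides words that serve a fraction $\mathrm e^{-\eta N}$ of the states. We now reach nearly all states by changing few letters. The argument is a blowing-up argument in the sense of Ahlswede, Gács and Körner (1976), with the independence supplied by dithering.

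**Lemma 7.** There are constants $K_0,R_0,C_1$, depending only on $\chi$ and $p$, with the following property. Fix $K$ and $\eta>0$. Let $\mathcal W$ be a set of integer words of length $N$, with letters bounded by $K$, whose residues meet at least $M^N\mathrm e^{-\eta N}$ cells. Let $\mathcal W^+$ be the set of integer words $w$, with letters bounded by $K+K_0$, such that
$$
\sum_j|w_j-w'_j|^p\le C_1\sqrt\eta\,N\quad\text{for some }w'\in\mathcal W .
$$
Then every $x\in[-1,1]^n$ has an integer word $w$ of length $N$, with letters bounded by $K+K_0$, such that $|T^Nx+[w]|\le R_0$. Outside a set of $x$ whose volume tends to zero as $N\to\infty$, this word can be taken in $\mathcal W^+$.

*Proof.* Let $F=T^n$ and $I=[-K_1/2,K_1/2)^n$, where $K_1$ is an integer. Let $c_0=0$, and let $c_1,c_2,\dots$ be independent and uniform on $I$. Define $a_j\in K_1\mathbb Z^n$ by requiring
$$
U_j=c_j-Fc_{j-1}+a_j\in I .
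$$
Given $c_1,\dots,c_{j-1}$, the vector $U_j$ is uniform on $I$, so the $U_j$ are i.i.d. Telescoping gives
$$
X:=\sum_{j\ge1}F^{-j}U_j=\sum_{j\ge1}F^{-j}a_j .
$$
The first sum has a symmetric log-concave density, and its law scales with $K_1$. Fix $K_1$ so that this density is bounded below on $[-1,1]^n$.

Read each $a_j$ as a word of length $n$, and let $\alpha$ consist of the first $N$ letters of their concatenation. These letters are bounded by a constant $K_0/2$, and $T^NX-[\alpha]=O(1)$. Taking $w=-\alpha$ proves the first assertion for almost every $x$, and hence for every $x$ by closedness.

Replace the first $j_0$ letters of each word in $\mathcal W$ by zero. Choose $j_0=j_0(K)$ so that the resulting words satisfy $T^{-N}[w']\in[-\frac12,\frac12]^n$. This reduces the number of cells by at most a factor independent of $N$. Let $\mathcal X$ be the set of $x$ with $T^Nx+[w']\in[-1,1]^n$ for one of these words. For large $N$, it lies in $[-1,1]^n$, and $\mathbb P(X\in\mathcal X)\ge \mathrm e^{-2\eta N}$.

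Let $\varrho$ be the Hamming distance from $\alpha$ to the set of values of $\alpha$ that are compatible with $X\in\mathcal X$. It depends on at most $N$ of the $c_j$, and changing one of them changes $\varrho$ by at most $2n$. By McDiarmid's (1989) inequality, a deviation of $s$ from the mean in either given direction has probability at most $\exp(-s^2/(2n^2N))$. Since $\mathbb P(\varrho=0)\ge \mathrm e^{-2\eta N}$, we get $\mathbb E\varrho\le2n\sqrt\eta N$ and
$$
\mathbb P(\varrho>4n\sqrt\eta N)\le \mathrm e^{-2\eta N}.
$$

Outside this event, choose a nearest compatible value $\alpha'$ and a corresponding word $w'$. Then $[\alpha']+[w']=O(1)$, so $w=w'+\alpha'-\alpha$ satisfies $T^NX+[w]=O(1)$. For large $N$, this word belongs to $\mathcal W^+$. The lower bound on the density of $X$ turns the probability estimate into a volume estimate. ∎

*Proof of Theorem 4(ii).* We choose the parameters in the order $\eta,K,b,m,N,\varepsilon$. Let $\nu$ be the law of $Z_{0,\dots,r-1}$. For a word $w$, let $\nu_w$ be the law of a uniformly chosen window of length $r$ in $w$.

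**The words.** Put $Z'_j=Z_j\mathbf 1\{|Z_j|\le K\}$, with $K$ so large that $Z_0-Z'_0$ has entropy and $\mathcal L_p$ norm at most $\eta$. Then $\bar H_{Z'}(\psi)\ge\log M(\psi)-\eta$ for every $\psi$.

Let the $W_i$ be independent copies of $Z'_{0,\dots,b-1}$, with $b$ a large prime. Lemma 6 and Proposition 5 give $\kappa(\chi)\ge b(\log M-2\eta)$.

For $N$ divisible by $b$, let $\mathcal W$ consist of the possible concatenations of length $N$ whose window law is within $\eta$, in $W_p$, of that of $Z'$. If $b$ is large, the law of large numbers shows that $\mathcal W$ has probability tending to one. Its complement therefore contributes $o(N)$ to the cell entropy. So $\mathcal W$ meets at least $M^N\mathrm e^{-3\eta N}$ cells for large $N$.

Apply Lemma 7 with $3\eta$. Since $C_1$ does not depend on $K$ or $b$, a small initial choice of $\eta$ ensures that
$$
W_p(\nu_w,\nu)\le\delta/2\qquad(w\in\mathcal W^+). \tag{9}
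$$

**The controller.** Let $\langle v\rangle=\lfloor v+U\rfloor$, with a fresh $U$ uniform on $[0,1)^n$ at each use. Then
$$
\mathbb P(\langle v\rangle=i)=\tau(v-i),\qquad \tau(x)=\prod_j(1-|x_j|)_+ .
$$
For every possible value $i$ of $\langle T^Nx\rangle$ with $x\in[-1,1]^n$, fix an integer word $w(i)$ of length $N$, with letters bounded by $K+K_0$, such that
$$
|i+[w(i)]|\le R_0+\max_{v\in[-1,1]^n}|v|.
$$
Take it from $\mathcal W^+$ whenever possible.

By observability, after a fixed delay the controller can compute an estimate $\xi$ of $u_k$ whose error is a fixed linear function of finitely many recent disturbances. It applies zeros during this delay, and for a further time $\phi$ that is uniform on $\{0,\dots,m+N-1\}$. It then repeats the following cycle.

1. Compute $\xi$. Apply $m-n$ zeros and then the word of length $n$ with residue $-\langle T^m\xi\rangle$. With the same rounding, put $\xi'=T^m\xi-\langle T^m\xi\rangle$.
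2. Apply $w(i)$, where $i=\langle T^N\xi'\rangle$.

By (3), the next estimate is $T^N\xi'+[w(i)]$ plus a linear function of the disturbances. The first term is bounded by a constant independent of $m$ and $N$. Choose $\varepsilon$ so that the second has $\mathcal L_q$ norm at most one. Then $\xi$, $z_k$ and $x_k$ are bounded in $\mathcal L_q$, so the loop is stable.

**The statistics.** Condition on $d$ and $\phi$, so that the disturbances act as translations. Each stage has the form $x\mapsto T^jx+s(\langle T^jx\rangle)$ for some function $s$. If $x$ has density $f$ and $T^jx$ has density $\tilde f$, the new density is a sum of translates of the functions $\tilde f\,\tau(\cdot-i)$. The product rule gives an inequality of Lasota–Yorke type:
$$
\|\nabla f_{\rm new}\|_{L^1}\le\|\nabla\tilde f\|_{L^1}+O(1)\le O(\gamma^{-j})\|\nabla f\|_{L^1}+O(1).
$$
Smooth densities are dense in $L^1$, and these steps contract $L^1$ distances. So, for large $m$ and $N$, the density of $\xi$ in late cycles is arbitrarily close in $L^1$ to one with $\|\nabla f\|_{L^1}=O(1)$. This holds uniformly in $d$ and $\phi$, with a constant depending only on $\chi$.

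The density of $\xi'$ is $\tau(x)\sum_i\tilde f(x+i)$, where $\tilde f$ is the density of $T^m\xi$. By the Poincaré inequality on the torus, in late cycles it is within $O(\gamma^{-m})$ of $\tau$ in $L^1$. The word applied in stage 2 therefore has a law within $O(\gamma^{-m})$, in total variation, of one fixed law that does not depend on $d$ or $\phi$. By Lemma 7, that law gives $\mathcal W^+$ probability tending to one as $N\to\infty$.

Because of $\phi$, a late time $k$ has a uniform position in its cycle. Conditionally on the window $z_{k,\dots,k+r-1}$ lying inside stage 2, its letters are bounded by $K+K_0$. Its law is then within $O(\gamma^{-m})+o_N(1)$, in total variation, of a mixture of the laws $\nu_w$ in (9).

The remaining positions have probability at most $(m+r)/(m+N)$. At these positions the $p$th moment of the window is bounded independently of $N$. Taking $m$ and then $N$ large, and using the convexity of $W_p^p$, gives the asserted bound. ∎

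### 3.3 The $\mathcal L_p$ Limits

Let $\Lambda_p^e$ be the infimum of the numbers $c$ for which some controller and some $\varepsilon>0$ give stability and $\limsup_k\|e_k\|_p\le c$ under all disturbances of size at most $\varepsilon$. Define $\Lambda_p^y$ likewise.

In statements about $y$, we assume that the transfer function $P$ has no zero on the unit circle. Write $P(\mathrm e^{\mathrm i\omega})=\sum_{j\in\mathbb Z}g_j\mathrm e^{-\mathrm ij\omega}$. Both $g$ and its convolution inverse are then summable.

**Theorem 8.** With both minima taken over admissible processes,
$$
\Lambda_p^e=\min_Z\|Z_0\|_p,\qquad \Lambda_p^y=\min_Z\|(g*Z)_0\|_p .
$$
Moreover, every stable loop with a disturbance of size $\varepsilon$ satisfies
$$
\limsup_k\|e_k\|_p\ge\Lambda_p^e-\varepsilon,\qquad 
\limsup_k\|y_k\|_p\ge\Lambda_p^y-\varepsilon\|g\|_1 .
$$

*Proof.* In a stable loop, solve the stable part of the plant forwards and the unstable part backwards. This gives $y_k=(g*e)_k+o(1)$ in $\mathcal L_q$, with $e$ extended by zero to negative times.

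By truncating $g$ and applying Fatou's lemma, any limit process satisfies $\|(g*Z)_0\|_p\le\limsup_k\|(g*z)_k\|_p$. The same holds without $g$. Theorem 4(i) now gives the lower bounds.

If either cost of $Z$ is finite, then $\|Z_0\|_p<\infty$, because $g$ has a summable inverse. Theorem 4(ii), with a window long enough to make the tails of $g$ negligible, gives the upper bounds.

Admissible processes of finite cost exist: apply Theorem 4(i) to a rounded linear stabilizing feedback with $d=0$. A minimizing sequence has bounded $\|Z_0\|_p$, so it has a weak limit point. That limit is admissible and attains the minimum. ∎

**Corollary 9.** We have $\Lambda_p^e\ge\mathcal E_p(M)$, with equality if and only if the i.i.d. process with law $\mu$ is admissible. Equality holds if all unstable poles are transcendental, and fails if all are algebraic.

*Proof.* An admissible process has $H(Z_0)\ge\bar H_Z(\chi)\ge\log M$, so Lemma 2(b) gives the bound. If a minimizer attains it, then $Z_0$ has law $\mu$ and the entropy rate equals $H(Z_0)$. Hence $Z$ is i.i.d. The converse is immediate.

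If all roots of $\chi$ are transcendental, this i.i.d. process has $\bar H_Z(\psi)=\log M$ for every $\psi\ne1$, so it is admissible. If all are algebraic, some nonzero integer word has residue zero. Two words of positive probability then share a residue. Since the limit in Definition 1 is an infimum, $\bar H_Z(\chi)<\log M$. ∎

In particular, for a plant with one unstable pole, the maximum-entropy bound is exact if and only if that pole is transcendental.

### 3.4 A Frequency-Domain Characterization

We now compare the limits with (1). For the error signal, let $\Lambda_p=\Lambda_p^e$, $G=1$ and $M_G=M$, and let $g$ be the unit impulse. For the output, let $\Lambda_p=\Lambda_p^y$, $G=P$ and $M_G=M'$. In both cases Jensen's formula gives
$$
M_G=M\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log|G(\mathrm e^{\mathrm i\omega})|\,\mathrm d\omega\Big).
$$
With $\|G\|_\infty$ the maximum modulus on the unit circle, put
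$$
\vartheta=\sum_{j\in\mathbb Z}\exp\Big(-\frac{\pi M_G^2j^2}{\mathrm e\|G\|_\infty^2}\Big).
$$

**Theorem 10.** Under the assumptions of Section 3.3,
$$
\Lambda_p\ge\frac{M_G}{c_p}-\frac{\|g\|_1}2,\qquad 
\Lambda_2^2\ge\frac{M_G^2}{2\pi\mathrm e}(1-2\log\vartheta).
$$
If all unstable poles are transcendental, then also
$$
\Lambda_p\le\frac{M_G}{c_p}+\frac{\|g\|_1}2,\qquad 
\Lambda_2^2\le\frac{M_G^2}{2\pi\mathrm e}.
$$

*Proof.* Let $G_N$ be the $N\times N$ circulant matrix obtained by periodizing $g$. Then $M_N:=M|\det G_N|^{1/N}\to M_G$. Call $(\mathbb E|G_NV|_p^p/N)^{1/p}$ the cost of a random vector $V\in\mathbb Z^N$.

If $Z$ is a minimizer in Theorem 8, then $V=Z_{0,\dots,N-1}$ has $H(V)\ge N\log M$ and cost $\Lambda_p+o(1)$, since $g$ is summable.

Conversely, suppose that $V$ has a cyclically invariant law, bounded cost and $H(V)\ge N\log M$. Its coordinates are bounded in $\mathcal L_p$, since $g$ has a summable inverse. Concatenating independent copies with a uniform shift gives a stationary process with entropy rate at least $\log M$ and the same cost up to $o(1)$. This process is admissible when all unstable poles are transcendental. It therefore suffices to bound the cost of such vectors.

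For the first lower bound, add an independent $U$ uniform on $[-\frac12,\frac12]^N$. Then $h(G_N(V+U))\ge N\log M_N$, while each coordinate of $G_NU$ has modulus at most $\|g\|_1/2$. Apply subadditivity, Lemma 2(a) and Minkowski's inequality.

For the first upper bound, let $Y$ have i.i.d. coordinates that are extremal in Lemma 2(a), with norm $M_N/c_p$. Round $G_N^{-1}Y$ to the nearest integer vector $V$. Then $H(V)\ge h(G_N^{-1}Y)=N\log M$, and the cost is at most $M_N/c_p+\|g\|_1/2$.

For $p=2$, Poisson summation gives
$$
\Theta(s):=\sum_{v\in\mathbb Z^N}\mathrm e^{-|G_Nv|_2^2/2s^2}
=\frac{(2\pi s^2)^{N/2}}{|\det G_N|}\sum_{v\in\mathbb Z^N}\mathrm e^{-2\pi^2s^2|G_N^{-\mathsf T}v|_2^2}.
$$
The last sum is always at least one. It is at most $\vartheta^N$ when $s^2=M_G^2/(2\pi\mathrm e)$. With that value of $s$, the lower bound follows from Gibbs' inequality
$$
H(V)\le\frac{\mathbb E|G_NV|_2^2}{2s^2}+\log\Theta(s).
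$$
For the upper bound, let $V$ have law proportional to $\mathrm e^{-|G_Nv|_2^2/2s^2}$, which gives equality here. Choose $s$ so that its squared cost is $\sigma^2=M_N^2/(2\pi\mathrm e)$. Then
$$
\frac{H(V)}N\ge\frac{\sigma^2}{2s^2}+\frac12\log(2\pi s^2)-\log\frac{M_N}M\ge\log M,
$$
because the middle expression is smallest at $s=\sigma$. ∎

### 3.5 Special Cases

Consider the plant $x_{k+1}=ax_k+e_k$ with $y_k=x_k$ and $|a|>1$. Here $M'=1$ and $\|g\|_1=\|P\|_\infty=1/(|a|-1)$.

#### 3.5.1 When $a$ is an integer

With $d=0$, every controller gives $x_k\equiv a^kx_0\pmod1$. This residue converges in law to the uniform distribution. Rounding to the nearest integer is therefore optimal, and Theorem 8 gives
$$
\Lambda_p^y=\frac1{2(p+1)^{1/p}},\qquad(\Lambda_2^y)^2=\frac1{12}.
$$

#### 3.5.2 When $a$ is transcendental

Theorem 10 gives
$$
\Big|\Lambda_p^y-\frac1{c_p}\Big|\le\frac1{2(|a|-1)},\qquad(\Lambda_2^y)^2\le\frac1{2\pi\mathrm e}.
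$$
For $a=\pi$ we have $\log\vartheta<0.01$, so the least mean square lies between $0.0573$ and $0.0586$. For $a=3$ it is $0.0833\ldots$. The ratio $2\pi\mathrm e/12$, or 1.53 dB, is the classical gain of optimal high-dimensional quantization over rounding. A first-order plant with a transcendental pole already allows all of this gain.

## 4. Conclusion

For integer-valued control of an unstable minimal plant without poles on the unit circle, the entropy inequalities of Definition 1 are the only restrictions on the long-run statistics of the control signal as the disturbance vanishes. When all unstable poles are transcendental, they reduce to the requirement that the entropy rate be at least $\log M$. When all are algebraic, distinct control words have the same effect on the unstable state, and the error is strictly larger than the maximum-entropy bound.

The controllers constructed here use the exact plant model and long tables of words. We have not estimated how small the disturbance must be for a given accuracy, and the case $p=\infty$ is not covered. Closed forms for general algebraic poles also remain to be found.
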